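# A Curriculum for Every Block Pattern: Matrix Factorization at the Effective-Resistance Rate under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-paced learning tries to steer matrix factorization away from bad solutions by admitting the data gradually. We prove that a suitable soft curriculum achieves this on every connected block pattern. Rows and columns are split into groups of size $b$, each with a rank-$r$ factor whose singular values lie in $[1/\kappa,1]$. The observed blocks form an arbitrary connected bipartite graph and carry Gaussian noise of known variance $\sigma^2$. Let $\rho$ be one plus the largest effective resistance of this graph. If $\sigma^2(b+\rho)$ is below an inverse polynomial in $r$, $\kappa$ and the logarithm of the matrix size, a polynomial-time algorithm estimates every block at its minimax rate, up to a factor depending only on $\kappa$. Neither a spectral gap nor randomness of the pattern or factors is needed, and the linear dependence of the noise condition on $\rho$ is necessary. In the same regime, the global least squares minimizer can have superpolynomially large error.

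## Introduction

Matrix factorization (MF) with missing data is usually posed as

$$\min_{U,V}\ \sum_{(i,j)\in\Omega} w_{ij}\big(y_{ij}-[UV^T]_{ij}\big)^2 \tag{1}$$

with unit weights. The problem is non-convex. It is notoriously difficult when $\Omega$ is structured, as with the banded patterns of structure from motion (Buchanan and Fitzgibbon 2005).

Zhao et al. (2015) proposed to raise the weights gradually, from easy entries to hard ones, and found that real-valued weights work better than binary ones. Their theorem bounds the error of a global minimizer for fixed weights. It leaves open the question behind the method: *is there a schedule of weights that provably leads to a good solution, and how much noise can it withstand?*

We answer this question for block patterns with well-conditioned factors and Gaussian noise of known variance. The schedule gives each group of rows or columns a weight and obeys one rule: **apart from a root, no group may get ahead of the average of its neighbors.** The rule is lifted once all weights are within a factor two of each other. We show the following.

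- Under the noise condition (4) below, following this curriculum takes polynomial time and attains the minimax rate for every block, observed or not (Theorems 1 and 2). The rate is governed by effective resistance.
- The condition involves no spectral gap. On a square grid of $N$ groups, whose gap is of order $1/N$, it allows $\sigma=1/\mathrm{polylog}(N)$ for fixed $b,r,\kappa$.
- Solving (1) to global optimality would not give this result. Its minimizer can be wrong by a factor $\exp(N^{1/2-o(1)})$ while our error tends to zero (Proposition 1).

Our algorithm differs from that of Zhao et al. Its weights depend on the pattern rather than on current losses, and it solves a preconditioned, debiased form of the stationarity equations of (1). We do not treat outliers, and the running time is a polynomial of high degree.

## Related Work

### Matrix Factorization

Most recovery guarantees assume random sampling (Candès and Recht 2009), a spectral gap (Bhojanapalli and Jain 2014), or a hidden random subpattern (Cheng and Ge 2018). Worst-case completion is hard (Hardt et al. 2014), although high connectivity gives generic identifiability (Garamvölgyi et al. 2025). Bishop and Yu (2014) and Zheng and Tang (2024) analyze the sequential alignment of overlapping blocks.

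The closest work is by Chen, Xi, and Yu (2024), who ask for entry-specific minimax estimation under arbitrary patterns. They obtain the effective-resistance rate for additive matrices. For rank one they give bounds that are optimal for sufficiently dense or structured patterns. Under (4), we answer the block version of their question at every rank.

Our core problem is group synchronization. Effective resistance gives its exact error in the linear case (Barooah and Hespanha 2007) and its Cramér–Rao bound for rotations (Boumal et al. 2014). The non-commutative guarantees known to us either depend on the spectral gap (McRae and Boumal 2024) or use special geometry such as grids (Abbe et al. 2018).

### Self-Paced Learning

Curriculum learning (Bengio et al. 2009) fixes the order of the samples in advance, while self-paced learning (Kumar, Packer, and Koller 2010) derives it from the losses. Meng, Zhao, and Jiang (2017) identified the non-convex objective that the latter decreases. That analysis does not determine which solution is reached.

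We borrow several tools. Our weight update is a chip-firing rule (Björner, Lovász, and Shor 1991). Its analysis uses the ground-state transform and Hardy and Caccioppoli inequalities; see Keller, Pinchover, and Pogorzelski (2018) for the first two on graphs. Removing bias by adding imaginary noise comes from measurement error models (Stefanski 1989; Novick and Stefanski 2002).

## Self-Paced Matrix Factorization on Block Patterns

### Model Formulation

Split the rows and columns of $X=UV^T$ into $N$ groups in total, each of size $b\ge r$. For a row group $a$ and a column group $c$, the block $X_{ac}$ equals $U_aV_c^T$ with $U_a,V_c\in\mathbb R^{b\times r}$. Let $\mathcal F(\kappa)$ be the class of such matrices in which all singular values of all $U_a$ and $V_c$ lie in $[1/\kappa,1]$.

The pattern is any connected bipartite graph $H$ on the groups. For each edge $ac$ we observe

$$Y_{ac}=X_{ac}+\sigma G_{ac},$$

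where all entries of all $G_{ac}$ are independent standard Gaussians. For $b=r=1$ this allows every connected pattern of entries. For $r\ge2$ some structure is needed for a resistance formula: two large observed submatrices sharing one row have small resistances but do not determine the other entries.

Let $d_x$ denote degree and $R(x,y)$ effective resistance in $H$. Put

$$\rho=1+\max_{x,y}R(x,y),\qquad n=\lceil 2\kappa Nb\rceil,\qquad \ell=\log n .$$

The algorithm compresses each observed block to an $r\times r$ matrix $T_{ac}$ and seeks a factorization $T_{ac}\approx A_aA_c^{-1}$. Each group has a weight $\phi_x\ge0$, and block $ac$ has weight $w_{ac}=\phi_a\phi_c$. Fix any root $o$ and set $A_o=I$. For the other groups of positive weight we solve

$$\sum_{c\sim a}\phi_c\big(A_a^{-1}T_{ac}A_c-I\big)=0,\qquad \sum_{a\sim c}\phi_a\big(A_a^{-1}T_{ac}A_c-I\big)=0 . \tag{2}$$

These equations say that each factor, $A_a$ or $A_c^{-1}$, is the weighted average of its least squares estimates from single blocks.

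System (2) has bad solutions even without noise. Take a cycle of $2L$ groups, equal weights, $r=2$ and $T_{ac}=I$. The residuals can alternate between $J$ and $-J$, where $J$ is skew-symmetric with off-diagonal entry $\tan(\pi q/L)$ for any integer $|q|<L/2$. The curriculum has to select the right solution.

**Definition 1 (Admissible weights).** *Weights $\phi_x\in[0,2N^3]$ with $\phi_o=2N^3$ and connected support are admissible if either $\phi_x\ge N^3$ for all $x$, or*

$$\phi_x\le \frac1{d_x}\sum_{y\sim x}\phi_y\qquad\text{for all }x\ne o . \tag{3}$$

### Self-Paced Learning Process

Let $\delta_1=n^{-C_1}$ and $\delta_2=n^{-C_2}$, where $C_1<C_2$ are large absolute integers. Write $Y_{ca}=Y_{ac}^T$, and let $G',G''$ consist of fresh standard Gaussians.

---

**Algorithm 1** Curriculum factorization

**Input:** the observed blocks, $r$, $\sigma$, $\kappa$.

1. Set $Y^\pm=Y\pm\sigma G'$. For each $x$, let $Q_x$ hold the top $r$ left singular vectors of the strip $[Y^+_{xy}]_{y\sim x}$.
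2. Set $T_{ac}=Q_a^TY^-_{ac}Q_c+\mathrm i\sqrt2\,\sigma G''_{ac}$, where $\mathrm i=\sqrt{-1}$.
3. Set $A_o=I$, $\phi_o=2N^3$, and $\phi_x=0$ for $x\neq o$.
4. **While** some $x\ne o$ has $\phi_x+1\le d_x^{-1}\sum_{y\sim x}\phi_y$, call Raise($x$).
5. **While** some $x$ has $\phi_x<2N^3$, call Raise($x$).

**Output:** for all $a,c$, the projection $\hat X_{ac}$ of $Q_a\,\mathrm{Re}(A_aA_c^{-1})\,Q_c^T$ onto the Frobenius ball of radius $\sqrt r$.

**Raise($x$):** If $\phi_x=0$, compute $A_x$ from its own equation in (2) and set $\phi_x=\delta_1$. Increase $\phi_x$ to the next integer in increments of $\delta_2$. After every change of $\phi_x$, apply $O(\log(n/\sigma))$ Newton steps to (2).

---

If a required inverse does not exist, the algorithm outputs zero. We call each weight vector it visits a *stage*.

### Theoretical Explanation

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that the following holds. Let $H$ be connected, let $X\in\mathcal F(\kappa)$, and suppose that*

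$$0<\kappa^8\sigma^2\big(rb\,\ell+r^4\rho\,\ell^8\big)\le c_0 . \tag{4}$$

*Then Algorithm 1 uses $\mathrm{poly}(n)\log(n/\sigma)$ arithmetic operations, Gaussian samples and singular value decompositions. For every row group $a$ and column group $c$,*

$$\mathbb E\|\hat X_{ac}-X_{ac}\|_F^2\le C\kappa^8\sigma^2\Delta_{ac},\qquad \Delta_{ac}=r^2R(a,c)+rb\Big(\frac1{d_a}+\frac1{d_c}\Big).$$

**Theorem 2.** *There is an absolute constant $c_1>0$ such that for every connected $H$, every $\kappa\ge2$ and $\sigma>0$, and all $a,c$,*

$$\inf_{\tilde X}\ \sup_{X\in\mathcal F(\kappa)}\mathbb E\|\tilde X_{ac}-X_{ac}\|_F^2\ge c_1\min\{\sigma^2\Delta_{ac},\,1\}.$$

Complete proofs are in the supplementary material below.

Since $\rho\le2+\max_{a,c}R(a,c)$, Theorem 2 shows that uniformly small error is impossible once $\sigma^2(\rho-2)\ge1$. Condition (4) also asks that $\sigma^2b$ be small. This is necessary when some group has bounded degree, but we do not claim that it is necessary for dense patterns.

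The proof of Theorem 1 has three parts. First, (3) ensures that the weight of an edge times its weighted resistance to the root is $O(\rho)$ at every stage. This is where soft weights matter, since a subgraph of $H$ can have far larger resistances than $H$. Second, the imaginary noise makes the solution a holomorphic function of a complex Brownian motion, so its error is a martingale with no bias. Third, the Jacobian of (2) contains a commutator term that small residuals alone do not control. We bound it as a matrix martingale, using only the resistance property.

## Examples

### Synthetic Data

**Proposition 1.** *Let $b=r=1$, $\kappa=2$, $\sigma=\ell^{-5}$, and let $X$ be the all-ones matrix. There are patterns with $N\to\infty$ and $\rho=O(1)$ such that, with probability tending to one, (1) with unit weights has a global minimizer and every global minimizer estimates one entry of $X$ as $\exp(N^{1/2-o(1)})$.*

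On these patterns Theorem 1 gives mean squared error $O(\sigma^2)$ for every entry. Least squares fails because a bias of the Neyman and Scott (1948) type accumulates along the pattern.

### Structure From Motion

A band is the standard idealization of features that are tracked for a limited time.

**Corollary 1.** *Let $X=UV^T$ be $m\times m$ with $b$ dividing $m$. Suppose each consecutive group of $b$ rows of $U$ and $V$ has singular values in $[\sqrt b/\kappa,\sqrt b]$, where $\kappa\ge2$ is fixed. Observe the entries with $|i-j|\le2b$ under Gaussian noise of known variance $\sigma_0^2$. If $\sigma_0^2(r\ell/b+r^4m\ell^8/b^3)$ is sufficiently small, then the minimax mean squared error per entry of block $(a,c)$ is of order*

$$\sigma_0^2\Big(\frac rb+\frac{r^2D}{b^3}\Big),\qquad D=b|a-c|,$$

*and it is attained in polynomial time.*

*Proof.* Divide the data by $b$. The band contains the block pattern $|a-c|\le1$ and is contained in the block pattern $|a-c|\le2$. Both have bounded degrees and $R(a,c)\asymp1+|a-c|$. Apply Theorem 1 to the first and Theorem 2 to the second. ∎

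At fixed rank and noise level, extrapolation is therefore possible up to the cube of the bandwidth, within logarithmic factors, and no further. The result also covers rotation averaging.

**Corollary 2.** *On any connected graph with $N$ vertices, observe $O_xO_y^T+\sigma G_{xy}$ on each edge, where the $O_x$ are orthogonal $r\times r$ matrices and $\sigma$ is known. If $\sigma^2r^4\rho\log^8(2rN)$ is sufficiently small, then every $O_xO_y^T$ can be estimated in polynomial time with mean squared Frobenius error $O(\sigma^2r^2R(x,y))$.*

*Proof.* Make each vertex a row group with $U_x=O_x$, and each edge $e=(x,y)$ a column group with $V_e=O_y$. Block $(x,e)$ is observed. Block $(y,e)$ equals $I$, so its observation can be simulated. This subdivision doubles the resistances between the original vertices. Output the projection of $Q_x\mathrm{Re}(A_xA_y^{-1})Q_y^T$. The proof of Theorem 1 applies, because Lemma 4 covers all pairs of groups. ∎

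## Conclusion

For well-conditioned factors and Gaussian noise of known variance satisfying (4), one soft curriculum leads to a minimax-rate factorization on every connected block pattern. It remains open whether binary or loss-driven weights can do the same, and whether the result extends to outliers or an unknown noise law.

## Supplementary Material

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The symbols $C$ and $c'$ denote positive absolute constants that may change from line to line.

Fix a stage. Functions are defined on the support of $\phi$, and unmarked sums run over edges $e=ac$ of positive weight. Put

$$\nabla f=f_a-f_c,\qquad\langle f\rangle=\tfrac12(f_a+f_c),\qquad \mathcal E(f)=\sum w|\nabla f|^2 .$$

Then $\nabla(ff')=\langle f\rangle\nabla f'+\nabla f\langle f'\rangle$ and $\langle ff'\rangle=\langle f\rangle\langle f'\rangle+\frac14\nabla f\nabla f'$.

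Let $\mathcal H$ be the space of complex functions vanishing at $o$, with squared norm $\mathcal E$. We use standard facts about networks (Lyons and Peres 2016). The weighted resistance $R_w(x)$ from $x$ to $o$ is the least constant with $|f_x|^2\le R_w(x)\mathcal E(f)$ on $\mathcal H$. The Green function $\gamma^x$ satisfies $\sum w\nabla\gamma^x\nabla f=f_x$ on $\mathcal H$, with $0\le\gamma^x_y\le\min\{R_w(x),R_w(y)\}$ and $\gamma^x_x=R_w(x)$.

### The Curriculum

**Lemma 1.** *There are at most $n^C$ stages, all admissible, and their positive edge weights lie in $[n^{-C},n^C]$. At each stage, $w_eR_w(x)\le4\rho$ whenever $x$ is an endpoint of an edge $e$ of positive weight.*

*Proof.* Step 4 preserves (3), connectedness of the support, and $\phi\le 2N^3$. When it ends, $u=2N^3-\phi$ satisfies $u_o=0$ and $u_x-d_x^{-1}\sum_{y\sim x}u_y<1$ for $x\neq o$. By the maximum principle, $u_x$ is at most the expected hitting time of $o$ from $x$, which is at most $N^3$. Hence the stages of Step 5 are also admissible. There are at most $2N^4$ calls to Raise, and the first sentence follows.

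If all $\phi_x\ge N^3$, the edge weights agree within a factor 4 and the last claim is immediate. Otherwise (3) holds. Extend $f\in\mathcal H$ by zero. Expanding squares gives

$$\sum_{xy\in H}|\phi_xf_x-\phi_yf_y|^2=\mathcal E(f)+\sum_x|f_x|^2\phi_x\sum_{y\sim x}(\phi_x-\phi_y)\le\mathcal E(f).$$

Thus $\phi_x^2R_w(x)\le R(x,o)\le\rho-1$. If $e=xy$ with $\phi_x\ge\phi_y$, then $w_eR_w(x)\le\rho-1$. The triangle inequality for resistance gives $w_eR_w(y)\le w_eR_w(x)+1\le\rho$. ∎

### Reduction to Square Blocks

Fix $x$ and let $d=d_x$. The strip in Step 1 is $S=S_0+\sqrt2\sigma W$, where $W$ is a standard Gaussian $b\times bd$ matrix. The matrix $S_0S_0^T$ has rank $r$, with nonzero eigenvalues in $[d/\kappa^4,d]$. Standard Gaussian matrix bounds (Vershynin 2018) give, with probability $1-Ce^{-t}$,

$$\|WS_0^T\|\le C\sqrt{d(b+t)},\qquad\|WW^T-bdI\|\le C\big(\sqrt{bd(b+t)}+b+t\big).$$

Apply the Davis–Kahan theorem to $SS^T-2\sigma^2bdI$, using $\sigma^2b\le1$. The sine $s_x\le 1$ of the largest angle between the ranges of $Q_x$ and $S_0$ then satisfies

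$$s_x\le C\kappa^4\sigma\sqrt{(b+t)/d_x}. \tag{5}$$

Condition on $Y^+$, which is independent of $Y^-$, and assume that all $s_x\le1/2$. Put $\bar A_a=Q_a^TU_a$ and $\bar A_c=(Q_c^TV_c)^{-T}$. The singular values of $\bar A_a$ and $\bar A_c^{-1}$ lie in $[1/(2\kappa),1]$. We may write

$$T_e=\bar A_a\bar A_c^{-1}+\sqrt2\sigma B_e(1),$$

where the real and imaginary parts of all entries of $B(t)$ are independent standard Brownian motions. Define

$$A_x=\bar A_xP_x\bar A_o^{-1},\qquad \xi_e=\sqrt2\sigma\bar A_a^{-1}B_e\bar A_c,\qquad Z_e=P_a^{-1}(I+\xi_e)P_c,\qquad J_e=Z_e-I .$$

Then (2) becomes $P_o=I$ together with

$$\sum wJ\,\nabla f=0\qquad\text{for all }f\in\mathcal H. \tag{6}$$

At $B=0$ it is solved by $P\equiv I$.

For any one of the $r^2$ entries $j$ of $J$, define a bilinear form on $\mathcal H$ by $D_j(f,f')=\sum wj\langle f\rangle\nabla f'$. Applying (6) to $ff'$ shows that $D_j$ is antisymmetric. Therefore

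$$2D_j(f,f')=\sum wj\,(f_cf'_a-f_af'_c). \tag{7}$$

Let $\varepsilon=c_2/\ell^2$ with $c_2$ a small absolute constant. Call a solution of (6) **good** if, for all $x$, $e$ and $j$,

$$\|P_x-I\|\le\varepsilon/r,\qquad\|\xi_e\|\le\varepsilon/r,\qquad\|D_j\|\le\varepsilon/r . \tag{8}$$

In particular, $\|J_e\|\le C\varepsilon/r$ at a good solution.

Differentiate in a direction $\beta$ of the noise $B$, and write $\partial P_x=P_xM_x$. Then

$$\partial J_e=h_e-(M_aZ_e-Z_eM_c),\qquad h_e=P_a^{-1}(\partial\xi_e)P_c .$$

At a good solution, $|h_e|\le C\tau|\beta_e|$ with $\tau=\kappa^2\sigma$. The linearization of (6) asks for $M\in\mathcal H^{r\times r}$ such that

$$\sum w\,\mathrm{tr}\big(\nabla\Psi\,(M_aZ-ZM_c)\big)=\sum w\,\mathrm{tr}(\nabla\Psi\,h)\qquad\text{for all }\Psi\in\mathcal H^{r\times r}. \tag{9}$$

### Stability of the Linearized Equations

For a function $\psi\ge0$, and a scalar or matrix function $M$, put

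$$\mathcal A(M)=\sum w\langle\psi^2\rangle|\nabla M|^2,\qquad\mathcal Q(M)=\sum w(\nabla\psi)^2\langle|M|^2\rangle,\qquad\mathcal T=\mathcal A+\mathcal Q .$$

**Lemma 2.** *At a good solution, (9) has a unique solution $M$ for every $h$, and:*

*(a) $\mathcal E(M)\le C\sum w|h|^2$.*

*(b) If $\psi$ vanishes at both ends of every edge with $h_e\neq0$, then $\mathcal A(M)\le C\mathcal Q(M)$.*

*(c) $|M_x|^2\le C\ell^2\rho\sum|h|^2$ for every $x$.*

*Proof.* We test (9) with $\Psi=\psi^2M^*$. The product rule and Cauchy–Schwarz give, for any edge function $u$ and vertex function $m$,

$$\sum w|u|\,|\nabla(\psi^2m)|\le C\Big(\sum w\langle\psi^2\rangle|u|^2\Big)^{1/2}\mathcal T(m)^{1/2}. \tag{10}$$

The left side of (9) equals

$$\sum w\,\mathrm{tr}(\nabla\Psi\nabla M)+\sum w\,\mathrm{tr}\big(J(\nabla\Psi\,M_a-M_c\nabla\Psi)\big).$$

The first sum has real part $\mathcal A(M)+\frac12\sum w\nabla(\psi^2)\nabla|M|^2$. Up to signs, the second splits into $2r^3$ scalar terms

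$$D_j(m,\psi^2m')\pm\tfrac12\sum wj\,\nabla m\,\nabla(\psi^2m'),$$

where $m$ is an entry of $M$ and $m'$ is an entry of $M^*$. We claim that each term is at most $C(\varepsilon/r)\sqrt{\mathcal T(m)\mathcal T(m')}$ in absolute value. For its second part this follows from (10).

For its first part, we use

$$\big|p^2-(1-\mathrm i)pq-\mathrm i\,p^{1-\mathrm i}q^{1+\mathrm i}\big|\le C(p-q)^2\qquad(p,q\ge0).$$

This holds because the expression is continuous, homogeneous of degree two, and vanishes to second order at $p=q>0$. Inserting it into (7) yields

$$D_j(m,\psi^2m')=(1-\mathrm i)D_j(\psi m,\psi m')+\mathrm iD_j(\psi^{1+\mathrm i}m,\psi^{1-\mathrm i}m')+O\Big(\frac\varepsilon r\sqrt{\mathcal Q(m)\mathcal Q(m')}\Big).$$

The maps $p\mapsto p^{1\pm\mathrm i}$ are Lipschitz, so $\mathcal E(\psi m)$ and $\mathcal E(\psi^{1\pm\mathrm i}m)$ are at most $C\mathcal T(m)$. The claim now follows from (8).

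Summing over the three matrix indices costs a factor $r$, by Cauchy–Schwarz. Applying (10) also to the right side of (9), and omitting the argument $M$, we get

$$\mathcal A+\tfrac12\sum w\nabla(\psi^2)\nabla|M|^2\le C\varepsilon\mathcal T+C\Big(\sum w\langle\psi^2\rangle|h|^2\Big)^{1/2}\mathcal T^{1/2}. \tag{11}$$

Cauchy–Schwarz also gives

$$\sum w\,|\nabla(\psi^2)|\,\big|\nabla|M|^2\big|\le4\sqrt{\mathcal A\mathcal Q}. \tag{12}$$

Taking $\psi\equiv1$ in (11) proves (a). This gives uniqueness, and hence existence because (9) is a square system. In case (b) the last term of (11) vanishes, and (12) gives the result.

For (c), take $\psi^2=g=\gamma^x+\phi_o^{-2}$. By Lemma 1, $w\langle g\rangle\le5\rho$, and $u=\log(g/g_x)$ satisfies $|u|\le C\ell$. The function $u|M|^2$ vanishes at $x$ and at $o$. Hence

$$0=\sum w\nabla g\,\nabla(u|M|^2)=\sum w\nabla g\nabla u\,\langle|M|^2\rangle+\sum w\langle u\rangle\nabla g\,\nabla|M|^2 .$$

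Since $\nabla g\,\nabla\log g\ge4(\nabla\sqrt g)^2$, inequality (12) gives $\mathcal Q\le C\ell^2\mathcal A$. Also $\sum w\nabla g\nabla|M|^2=|M_x|^2$. Thus (11) becomes

$$\mathcal A+\tfrac12|M_x|^2\le Cc_2\mathcal A+C\ell\Big(\rho\sum|h|^2\Big)^{1/2}\mathcal A^{1/2}.$$

For small $c_2$ this proves (c). ∎

Let $k$ index the complex coordinates of $B$. Let $h^k$ and $M^k$ correspond to the $k$th unit direction, so that $h^k$ is supported on one edge. The map $\beta\mapsto M_x$ has rank at most $r^2$. Lemma 2(c) therefore gives

$$\sum_k|M_x^k|^2\le Cv,\qquad v=r^2\ell^2\rho\tau^2 . \tag{13}$$

**Lemma 3.** *At a good solution, for any $f^k\in\mathcal H$, the edge function $\Gamma=\sum_k\langle f^k\rangle\nabla M^k$ satisfies*

$$\sum w|\Gamma|^2\le C\ell v\sum_k\mathcal E(f^k).$$

*Proof.* Split the coordinates into $O(\ell)$ dyadic classes according to the weight of their edge. By Cauchy–Schwarz, it suffices to prove the bound without the factor $\ell$ for one class, with edge weights in $(\omega/2,\omega]$.

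Let $K$ consist of $o$ and the endpoints of these edges. By Lemma 1, $R_w\le8\rho/\omega$ on $K$. The space $\mathcal H$ is the orthogonal sum of the functions harmonic off $K$ and the functions vanishing on $K$. We may treat the two kinds separately.

*Harmonic functions.* Let $(u_p)$ be an orthonormal basis of this subspace. The maximum principle gives $|f_x|^2\le(8\rho/\omega)\mathcal E(f)$ on the subspace, so $\sum_p|u_p(x)|^2\le8\rho/\omega$ for all $x$. Write $f^k=\sum_p\alpha_{kp}u_p$. Then

$$\sum w|\Gamma|^2\le\frac{8\rho}\omega\sum_p\mathcal E\Big(\sum_k\alpha_{kp}M^k\Big)\le C\rho\tau^2\sum_{k,p}|\alpha_{kp}|^2=C\rho\tau^2\sum_k\mathcal E(f^k).$$

The second step is Lemma 2(a), with a source supported on edges of weight at most $\omega$.

*Functions vanishing on $K$.* Put $\psi=(\sum_k|f^k|^2)^{1/2}$, so that $\mathcal E(\psi)\le\sum_k\mathcal E(f^k)$. By Cauchy–Schwarz, Lemma 2(b) and (13),

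$$\sum w|\Gamma|^2\le\sum_k\mathcal A(M^k)\le C\sum_k\mathcal Q(M^k)\le Cv\,\mathcal E(\psi).\qquad∎$$

### The Solution Stays Good

Start from $P\equiv I$ and continue the solution of (6) along $B(t)$. Stop at time $1$ or when equality first holds in (8), whichever comes first. Good solutions form a compact set on which the Jacobian is invertible. The implicit function theorem therefore gives a continuous adapted process $P(t)$ that is locally a holomorphic function of $B(t)$.

In Itô's formula for a holomorphic function of complex Brownian motion, the second-order terms cancel. Thus the stopped processes $P_x$, $P_xP_y^{-1}$ and $D_j$ are martingales, whose integrands are their complex derivatives.

We use the following Gaussian form of the matrix Freedman inequality (cf. Bacry, Gaïffas, and Muzy 2018). If $L(t)=\sum_k\int_0^t L^k\,dB_k$ is $p\times p$, and $\sum_kL^kL^{k*}$ and $\sum_kL^{k*}L^k$ always have norm at most $\nu$, then

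$$\mathbb P\Big(\sup_{t\le1}\|L(t)\|\ge z\Big)\le2p\,e^{-z^2/(4\nu)} . \tag{14}$$

Indeed, if $\tilde L$ is the Hermitian dilation of $L$, then $e^{-\theta^2\nu t}\,\mathrm{tr}\,e^{\theta\tilde L(t)}$ is a supermartingale. This follows from Itô's formula, since the second derivative of $\mathrm{tr}\,e^{S}$ in a Hermitian direction $S'$ is at most $\mathrm{tr}(S'^2e^S)$.

**Lemma 4.** *For each stage, equality in (8) is reached by time $1$ with probability at most $n^C\exp(-c'/(r^4\ell^7\rho\tau^2))$. At the last stage, the stopped process satisfies*

$$\mathbb E|P_xP_y^{-1}-I|^2\le Cr^2\tau^2R(x,y)\qquad\text{for all }x,y.$$

*Proof.* For $\xi_e$ and $P_x-I$ we can take $\nu=Cv$ in (14), the latter by (13). We show that $\nu=C\ell v$ works for $D_j$.

Let $\sum_k\mathcal E(f^k)=1$. Define $\Gamma$ as in Lemma 3, and put $F=\sum_kf^kM^k$ and $\Theta=\sum_k\nabla f^k\nabla M^k$. With $[\cdot,\cdot]$ denoting the commutator,

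$$\sum_k\langle f^k\rangle\partial_kJ=\sum_k\langle f^k\rangle h^k-\Gamma-\tfrac12(\Gamma J+J\Gamma)+\tfrac14[\Theta,J]-[\langle F\rangle,J]. \tag{15}$$

Each $h^k$ lives on one edge, where $w|\langle f^k\rangle|^2\le4\rho\,\mathcal E(f^k)$ by Lemma 1. Hence

$$\sum w\Big|\sum_k\langle f^k\rangle h^k\Big|^2\le C\rho\tau^2 .$$

Lemma 3 gives $\sum w|\Gamma|^2\le C\ell v$, and (13) gives $\sum w|\Theta|^2\le Cv$. Since $\nabla F=\Gamma+\sum_k\nabla f^k\langle M^k\rangle$, we also have $\mathcal E(F)\le C\ell v$.

Multiply the entry of (15) corresponding to $j$ by $w\nabla f'$, and sum over edges. The first four terms are bounded by Cauchy–Schwarz. The last is a sum of $2r$ terms of the form $\pm D_{j'}(F',f')$ with $F'$ an entry of $F$, and these are bounded by (8). Altogether,

$$\Big|\sum_k(\partial_kD_j)(f^k,f')\Big|^2\le C\ell v\,\mathcal E(f').$$

In a real orthonormal basis of $\mathcal H$, this says $\|\sum_k(\partial_kD_j)^*\partial_kD_j\|\le C\ell v$. The matrices $\partial_kD_j$ are antisymmetric, so the other sum required in (14) is the complex conjugate of this one. Now (14) with $z=\varepsilon/r$ and a union bound prove the first claim.

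At the last stage all weights are equal. Lemma 2(a) then gives $|M_x-M_y|^2\le CR(x,y)\tau^2|\beta|^2$, and so

$$\sum_k|M^k_x-M^k_y|^2\le Cr^2\tau^2R(x,y).$$

Since $\partial_k(P_xP_y^{-1})=P_x(M_x^k-M_y^k)P_y^{-1}$, the Itô isometry proves the second claim. ∎

### Proof of Theorem 1

Let $1/\lambda$ be the middle expression in (4). The stages depend only on $H$ and $n$. By (5), Lemma 4 and a union bound, the following holds except with probability $n^{C-c'\lambda}$: all $s_x\le1/2$, and the solutions of all stages stay good on $[0,1]$. We have $\sigma^2\ge n^{-C}/\lambda$, so this probability is at most $\sigma^2n^{-2}$ when $c_0$ is small. The output is bounded and $R(a,c)\ge1/N$, so the exceptional event contributes $O(\sigma^2\Delta_{ac})$ to the risk.

Outside this event, we show that the algorithm tracks these particular solutions. Let $\Phi_\phi(A)$ be the left side of (2). Let $\phi,\phi'$ be consecutive stages differing by $\delta\in\{\delta_1,\delta_2\}$, with solutions $A(t),A'(t)$.

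Suppose the positive entries of $\phi$ are at least $\delta_0\le1$. Any right-hand side at the vertices can be routed along a spanning tree to give a source $h$. Lemma 2(a) then yields $\|D\Phi_\phi(A(t))^{-1}\|\le(n/\delta_0)^C$.

If a group $x$ enters at $\phi'$, append its equation and its explicit solution to those of $\phi$. Since $\phi_x=0$, the enlarged Jacobian is block triangular. In the variables $M$ and residuals $J$, its new diagonal block is $\pm\sum_{y\sim x}\phi_y$ times the identity. The same bound therefore holds.

Choose $\Lambda=(n/\delta_0)^C$ to bound this inverse, and also the first two derivatives of $\Phi$ in $(A,\phi)$ within distance $\Lambda^{-2}$. Put $d(t)=|A'(t)-A(t)|$. Whenever $d\le\Lambda^{-2}$, Taylor's theorem gives

$$d/\Lambda\le|\Phi_\phi(A')|+\Lambda d^2/2\le\Lambda\delta+d/(2\Lambda),$$

so $d\le2\Lambda^2\delta$.

We can take $\delta_0=1$ before an entry step and $\delta_0=\delta_1$ otherwise. Choosing $C_1$ and then $C_2$ thus ensures $\delta\le\Lambda^{-4}/100$. These choices do not depend on $c_2$ and $c_0$, which are fixed afterwards, in that order. Since $d(0)=0$ and $d$ is continuous, $d(1)\le\Lambda^{-2}/50$.

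By perturbation, $\|D\Phi_{\phi'}^{-1}\|\le2\Lambda$ within distance $\Lambda^{-2}/10$ of $A'(1)$. Each Newton step at least halves the error there. Inductively, $O(\log(n/\sigma))$ steps per stage give accuracy $\sigma n^{-C}$ for any prescribed $C$.

Finally, $A_aA_c^{-1}=\bar A_aP_aP_c^{-1}\bar A_c^{-1}$. Up to the Newton error,

$$|\hat X_{ac}-X_{ac}|\le|P_aP_c^{-1}-I|+\sqrt r\,(s_a+s_c).$$

Lemma 4 bounds the second moment of the first term. Integrating (5) gives $\mathbb Es_x^2\le C\kappa^8\sigma^2b/d_x$. ∎

### Proof of Theorem 2

Consider a family of matrices indexed by $\theta\in\mathbb R^p$ with $|\theta|\le1/10$. Suppose the mean of the data is $L$-Lipschitz in $\theta$, and $|X_{ac}(\theta)-X_{ac}(\theta')|\ge|\theta-\theta'|/2$. Take the cube $\{\pm\delta\}^p$ with $\delta=\min\{\sigma/L,p^{-1/2}\}/10$. Neighboring vertices have Kullback–Leibler divergence at most $1/50$. Assouad's lemma (Tsybakov 2009) therefore gives risk at least $c'\min\{p\sigma^2/L^2,1\}$.

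Let $E$ be $3/4$ times a $b\times r$ matrix with orthonormal columns. Following Chen, Xi, and Yu (2024), we perturb along the voltage $u$, which takes values in $[0,1]$ and has $u_a=1$, $u_c=0$ and energy $1/R(a,c)$. For $\theta\in\mathbb R^{r\times r}$, put

$$U_{a'}=E(I+u_{a'}\theta),\qquad V_{c'}=E(I+u_{c'}\theta)^{-T}.$$

These matrices lie in $\mathcal F(2)$, and

$$X_{a'c'}=EE^T+(u_{a'}-u_{c'})\,E\theta(I+u_{c'}\theta)^{-1}E^T .$$

So $p=r^2$ and $L^2\le C/R(a,c)$.

Next, take $U_a=E+\theta$ and all other factors equal to $E$. This gives $p=rb$ and $L^2\le d_a$, and the same construction applies to $c$. The largest of the three bounds proves the theorem. ∎

### Proof of Proposition 1

Take junctions $x_0,\dots,x_{2m+1}$, alternately rows and columns. Join $x_l$ to $x_{l+1}$ by a bundle of $m$ internally disjoint paths with $k$ edges each, where $k=3$ for even $l$ and $k=5$ for odd $l$. Then $N\asymp m^2$ and $\rho=O(1)$. Write $y_e=1+\zeta_e$. With probability tending to one, all $|\zeta_e|\le\eta=\sigma\ell$.

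Consider one bundle alone. Let $z_e$ be the fitted entries, and let $t$ be the fitted entry between its two junctions. Along each path, the product of the odd-numbered $z_e$ equals $t$ times the product of the even-numbered ones. If $|t-1|>C\eta$, every path has larger loss than it has at the truth. Otherwise, each path can be fitted with loss $O(\eta^2)$ by choosing its interior factors. So the minimum is attained, and every minimizer has all $z_e=1+O(\eta)$.

The junctions are cut vertices, so these minimizers can be glued by rescaling. Hence a global minimizer exists, and every global minimizer minimizes each bundle.

Give the edges of a path alternating signs $s_e$, with $\sum s_e=1$. Stationarity says that $z_e(y_e-z_e)=s_e\mu$, where $\mu=O(\eta)$ is constant along the path and sums to zero over the bundle. Solving for $z_e$ gives

$$\log z_e=\log y_e-s_e\mu/y_e^2-\tfrac32\mu^2+O(\eta^3).$$

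Put $S=\sum s_e\zeta_e$ and $S'=\sum\zeta_e$, summing along the path. Then

$$\log t=\sum s_e\log z_e=S-\tfrac12\sum s_e\zeta_e^2-k\mu+2\mu S'-\tfrac32\mu^2+O(\eta^3). \tag{16}$$

By Bernstein's inequality, with probability tending to one, the averages of $S$, $\sum s_e\zeta_e^2$, $SS'$ and $S^2$ over each bundle are within $\eta^3$ of $0$, $\sigma^2$, $\sigma^2$ and $k\sigma^2$, respectively. Averaging (16) gives $\log t=O(\eta^2)$, and hence $\mu=S/k+O(\eta^2)$. Substituting this and averaging again,

$$\log t=-\frac{k-1}{2k}\sigma^2+O(\eta^3),\qquad\text{where }\eta^3=o(\sigma^2).$$

The logarithm of the fitted entry $(x_0,x_{2m+1})$ is the alternating sum of these values over the bundles. It equals

$$\Big(\frac25-\frac13+o(1)\Big)m\sigma^2=N^{1/2-o(1)}.\qquad∎$$

## References

Abbe, E.; Massoulié, L.; Montanari, A.; Sly, A.; and Srivastava, N. 2018. Group synchronization on grids. *Mathematical Statistics and Learning*.

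Bacry, E.; Gaïffas, S.; and Muzy, J.-F. 2018. Concentration inequalities for matrix martingales in continuous time. *Probability Theory and Related Fields*.

Barooah, P., and Hespanha, J. 2007. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*.

Bengio, Y.; Louradour, J.; Collobert, R.; and Weston, J. 2009. Curriculum learning. In *ICML*.

Bhojanapalli, S., and Jain, P. 2014. Universal matrix completion. In *ICML*.

Bishop, W., and Yu, B. 2014. Deterministic symmetric positive semidefinite matrix completion. In *NIPS*.

Björner, A.; Lovász, L.; and Shor, P. 1991. Chip-firing games on graphs. *European Journal of Combinatorics*.

Boumal, N.; Singer, A.; Absil, P.-A.; and Blondel, V. 2014. Cramér–Rao bounds for synchronization of rotations. *Information and Inference*.

Buchanan, A., and Fitzgibbon, A. 2005. Damped Newton algorithms for matrix factorization with missing data. In *CVPR*.

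Candès, E., and Recht, B. 2009. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*.

Chen, Y.; Xi, X.; and Yu, C. L. 2024. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

Cheng, Y., and Ge, R. 2018. Non-convex matrix completion against a semi-random adversary. In *COLT*.

Garamvölgyi, D.; Jackson, B.; Jordán, T.; and Villányi, S. 2025. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.

Hardt, M.; Meka, R.; Raghavendra, P.; and Weitz, B. 2014. Computational limits for matrix completion. In *COLT*.

Keller, M.; Pinchover, Y.; and Pogorzelski, F. 2018. Optimal Hardy inequalities for Schrödinger operators on graphs. *Communications in Mathematical Physics*.

Kumar, M.; Packer, B.; and Koller, D. 2010. Self-paced learning for latent variable models. In *NIPS*.

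Lyons, R., and Peres, Y. 2016. *Probability on Trees and Networks*. Cambridge University Press.

McRae, A., and Boumal, N. 2024. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*.

Meng, D.; Zhao, Q.; and Jiang, L. 2017. A theoretical understanding of self-paced learning. *Information Sciences*.

Neyman, J., and Scott, E. 1948. Consistent estimates based on partially consistent observations. *Econometrica*.

Novick, S., and Stefanski, L. 2002. Corrected score estimation via complex variable simulation extrapolation. *Journal of the American Statistical Association*.

Stefanski, L. 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*.

Tsybakov, A. 2009. *Introduction to Nonparametric Estimation*. Springer.

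Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Zhao, Q.; Meng, D.; Jiang, L.; Xie, Q.; Xu, Z.; and Hauptmann, A. 2015. Self-paced learning for matrix factorization. In *AAAI*.

Zheng, R., and Tang, M. 2024. Chain-linked multiple matrix integration via embedding alignment. arXiv preprint.
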